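# Why Ads Come in Breaks: Optimal Pulsing under Fatigue and Fading Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Broadcasters group ads into regular breaks. In the fatigue model of Darmasubramanian, Pareek, Khan and Agarwal (ICLR 2026), however, an optimal schedule never groups ads in the middle of a session. We add a mere-exposure benefit that fades with time, along any mixture of exponentials satisfying a moment condition. The scheduling problem is then no longer convex in general.

For divisible ad volume and long horizons, we solve this problem. If an explicit constant $\ell^*$ is negative, optimal schedules are concentrated blitzes. If it is positive, the initial slope of fatigue minus exposure decides between even advertising and *equal, equally spaced breaks*. The selected schedule is optimal among all schedules, up to a boundary term. The break period solves one scalar equation and does not depend on the ad volume. In the break regime, every exact finite-horizon optimum consists of breaks whose sizes and gaps have bounded total squared relative deviation from the periodic pattern.

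For indivisible ads of constant value and $\ell^*>0$, equal and equally spaced breaks earn at least $8/9$ of the optimal long-run reward. They are exactly optimal when the ideal break size is at most one, an integer, or sufficiently large.

## 1 Introduction

Media planners use three basic patterns:

- *even advertising*, which spreads ads uniformly;
- *pulsing*, which groups them into regular breaks;
- a *blitz*, which concentrates them in a short window.

Explaining when pulsing is optimal is a long-standing question in advertising theory [Sas71, NMS98, FH12].

Darmasubramanian, Pareek, Khan and Agarwal [DPKA26] derive schedules from a psychological model. An ad lowers the reward of an ad shown $t$ time units later by $\gamma\delta^t$, while the benefit of mere exposure depends only on the number of earlier ads. Their optimum has groups at the two ends of the session and single, equally spaced ads in between. It never has a mid-session break.

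In that model fatigue fades but the benefit of exposure does not. The dual-process theory of habituation [GT70] suggests letting both fade. This leads to two questions.

**Question 1.1.** Can fading memory alone make regular breaks better than every other schedule?

**Question 1.2.** If so, exactly when, and how frequent and how large should the breaks be?

We let an ad also raise the reward of an ad shown $t$ units later by $M(t)$. Here $M$ is a nonnegative mixture of decaying exponentials, with finite initial slope and $\int_0^\infty tM(t)\,dt<\infty$. The net memory curve is $G(t)=\gamma\delta^{|t|}-M(|t|)$. Define

$$
\ell(a)=\frac a2\sum_{j\in\mathbb Z}G(ja)\quad(a>0),\qquad \ell(0)=\int_0^\infty G,\qquad \ell^*=\inf_{a\ge0}\ell(a),\qquad \kappa=G'(0+).
$$

For divisible ad volume, Theorem 4.6 answers both questions.

| Condition | Optimal pattern for long horizons |
|---|---|
| $\ell^*>0$ and $\kappa\le0$ | even advertising |
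| $\ell^*>0$ and $\kappa>0$ | equal breaks, with period the unique critical point $a^*>0$ of $\ell$ |
| $\ell^*<0$ | a blitz |

When $\ell^*>0$, breaks therefore appear exactly when the exposure benefit initially falls faster than fatigue. Theorem 5.3 shows that they are then forced: every exact optimum on a finite horizon consists of nearly periodic breaks. Theorems 6.1 and 6.3 treat indivisible ads.

The main step writes $G$ as a positive definite function plus a nonnegative function, so that periodic breaks minimize both parts at once. Both positivity statements follow from the concavity of one auxiliary function.

### 1.1 Related Work

**Pulsing.** Classical models favor even spending or infinitely fast switching [Sas71]. Pulsing can beat even spending under a filtered S-shaped response [Fei92] or wear-out [Mes92, NMS98]. It can be optimal when there are fixed and pulsing costs [HH91], and in a Markov model of competition [FH12]. We know of no earlier result that identifies the optimal pulse train, among all continuous-time schedules, for fading exposure and fatigue.

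**Convex memory.** With $M=0$, the divisible problem is one of optimal trade execution. For completely monotone kernels its solution has no interior atoms [SS18].

**Crystallization.** Equal spacing of points is optimal for convex decreasing kernels and for completely monotone functions of squared distance [VN79, CK07]. These results cover some cases of Theorem 6.1(a).

The closest work is by Edwin [Edw24]. For the kernels $1/(1+x^{p})$ with $p>2$ even, he proves that equal clusters at a density-independent spacing are optimal. His result holds for measures, and for particles at the densities that make the cluster size an integer. We use the same linear programming framework, which comes from Cohn and Kumar [CK07]. Our certificate covers an infinite-dimensional class of kernels and gives the exact threshold for clustering. We also prove finite-horizon rigidity, and exact optimality at all large non-integer ideal sizes.

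**Tools.** The certificate is built from the Graham–Vaaler majorants of $e^{-\lambda|x|}$ [GV81, CV10]. Those papers integrate the majorants against positive measures, whereas we need signed ones. The contour shift in Lemma 4.2 follows Viazovska [Via17]. Cutting and reflecting, used in Section 6, is a standard route to periodicity in one dimension [Mül93, GLL08].

### 1.2 Organization

Sections 2 and 3 give the model and the algorithm. Section 4 establishes the three regimes, Section 5 describes exact optima, and Section 6 treats indivisible ads. Section 7 gives implications and Section 8 lists limitations.

## 2 Problem Description

We work with a larger class of curves than in the introduction. Call

$$
G(t)=\int_{(0,\infty)}e^{-\lambda|t|}\,d\mu(\lambda)
$$

*admissible* if the signed measure $\mu$ satisfies two conditions:

1. $\int(\lambda+\lambda^{-2})\,d|\mu|<\infty$.
2. There are $0\le\beta_1\le\beta_2<\infty$, with $\beta_2>0$, such that $\mu\ge0$ on $[\beta_1,\beta_2]$ and $\mu\le0$ elsewhere.

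Thus fatigue may fade at a range of rates, and exposure may fade at faster rates, slower rates, or both. Note that $\kappa=-\int\lambda\,d\mu$. The curves $\gamma\delta^{|t|}-M(|t|)$ with $0<\delta<1$ are admissible. We say that they have *exponential fatigue*, and put $\beta=\ln(1/\delta)$.

Showing ads at times $t_0\le\dots\le t_{n-1}$ in $[0,T]$ earns

$$
R=\sum_iB(i)-\sum_{j<i}G(t_i-t_j),
$$

where $B$ is the count-based reward of [DPKA26]. Their model is the case $M=0$. For an even function $f$ and a finite signed measure $\rho$, put

$$
L_f(\rho)=\frac12\iint f(s-t)\,d\rho(s)\,d\rho(t),\qquad L=L_G.
$$

If $\rho$ counts the ads, then $R=\sum_iB(i)+nG(0)/2-L(\rho)$. For fixed $n$ we must therefore minimize the *loss* $L$.

A *divisible schedule* is any nonnegative measure on $[0,T]$. Let $\mathrm{OPT}$ be the least loss of a divisible schedule of mass $n>0$. It is attained, by weak compactness. Write $r=n/T$ for the ad rate.

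We use $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. Positive constants $c,C$, and constants in asymptotic notation, may depend on $G$ and on fixed auxiliary choices. They never depend on $n$, $T$ or the schedule.

## 3 Near-Optimal Algorithm for Scheduling Breaks

Summing a geometric series gives

$$
\ell(a)=\frac a2\int\coth\frac{\lambda a}2\,d\mu,\qquad 2\ell'(a)=\int D(\lambda a)\,d\mu,\qquad D(x)=\frac{\sinh x-x}{\cosh x-1}. \tag{1}
$$

**Algorithm 1** (input: $n$, $T$ and an admissible $G$ with $\ell^*>0$).

1. If $\kappa\le0$, return the even schedule $r\,dt$ on $[0,T]$.
2. Otherwise, find the positive zero $a^*$ of $\ell'$ by doubling and bisection.
3. Put $K=\lfloor T/a^*\rfloor+1$. Return breaks of size $n/K$ at $0,a^*,\dots,(K-1)a^*$.

We record some elementary facts for the analysis. By (1), $\ell$ is real analytic on $(0,\infty)$. Dominated convergence gives

$$
\ell(a)=\ell(0)-\frac{\kappa a^2}{12}+o(a^2)\quad(a\to0),\qquad \ell(a)=\frac{aG(0)}2+o(1)\quad(a\to\infty). \tag{2}
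$$

For fixed $a>0$ we have $\sum_j|jG(ja)|<\infty$. Hence $K$ breaks of size $w$ at spacing $a$ have loss

$$
w^2\big(K\ell(a)/a+O(1)\big). \tag{3}
$$

If $\ell(a)\ge0$, Step 3 with period $a$ therefore has loss at most $r^2(\ell(a)T+O(1))$. The even schedule has loss $r^2(\ell(0)T+O(1))$. It remains to prove matching lower bounds.

## 4 Analysis for Divisible Ads

The analysis has three parts. We prove a sign lemma and two identities, use them to build a certificate, and then turn the certificate into a lower bound.

### 4.1 A Sign Lemma and Two Identities

**Lemma 4.1.** Let $\sigma$ be a finite signed measure on $(0,\infty)$ with $\int y^{-1}d|\sigma|<\infty$. Suppose that $\sigma\ge0$ on $[y_1,y_2]\subset[0,\infty)$ and $\sigma\le0$ elsewhere. Let $F(s)=\int(y+s)^{-1}d\sigma(y)$, and assume $F(0)>0$.

Then there is $s_0\in(0,\infty]$ such that $F>0$ on $[0,s_0)$ and $F<0$ on $(s_0,\infty)$. If $\int d\sigma\ge0$, then $s_0=\infty$.

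*Proof.* The function $\Psi(s)=(y_1+s)(y_2+s)F(s)$ satisfies

$$
\Psi''(s)=2\int\frac{(y-y_1)(y-y_2)}{(y+s)^3}\,d\sigma(y)\le0\qquad(s>0).
$$

So $\Psi$ is concave, and it is positive for small $s>0$. It is therefore negative after its first positive zero. If such a zero exists, then $\int d\sigma=\lim_{s\to\infty}\Psi(s)/s<0$. ∎

For $\lambda>0$ define

$$
N_\lambda(z)=\frac{z\sinh\lambda-\lambda\sinh z}{\cosh\lambda-\cosh z}.
$$

The singularity at $z=\lambda$ is removable. Both sides of the next identity equal the Graham–Vaaler majorant; we include a direct proof.

**Lemma 4.2.** For real $x\ne0$, with $\phi=2\pi(1-|\xi|)$,

$$
e^{-\lambda|x|}+\frac{\sin^2\pi x}{\pi^2}\int_0^\infty N_\lambda(w)e^{-|x|w}dw=\frac1{2\pi i}\int_{-1}^1N_\lambda(i\phi)\,e^{2\pi i\xi x}d\xi .
$$

*Proof.* Take $x>0$ and expand $4\sin^2\pi x=2-e^{2\pi ix}-e^{-2\pi ix}$. The term $e^{\pm2\pi ix}\int_0^\infty N_\lambda(w)e^{-xw}dw$ is the integral of $N_\lambda(z\pm2\pi i)e^{-xz}$ along the horizontal ray from $\mp2\pi i$. We have

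$$
N_\lambda(z\pm2\pi i)=N_\lambda(z)\pm2\pi i\,g(z),\qquad g(z)=\frac{\sinh\lambda}{\cosh\lambda-\cosh z}.
$$

In the closed half-strip between the ray and the real axis, the integrand decays exponentially and its only pole is $z=\lambda$. There $g$ has residue $-1$.

Move each ray to the segment from $\mp2\pi i$ to $0$, followed by the real axis. Pass below $\lambda$ for the upper sign and above it for the lower sign. In the full combination, the real-axis integrals of $N_\lambda$ cancel. The integrals of $g$ form a loop around $\lambda$ and contribute $-4\pi^2e^{-\lambda x}$. The two segments contribute $4\pi^2$ times the right-hand side. ∎

Define $S$ by $S(\cosh z)=\sinh z/z$ for $|\operatorname{Im}z|<\pi$, and $S(-1)=0$. Let $k(v,v')=(S(v)-S(v'))/(v-v')$, extended continuously to $v=v'$.

**Lemma 4.3.** For $v\ge1$ and $v'\ge-1$,

$$
k(v,v')=\int_0^\infty\frac{\omega(u)\,du}{(v+\cosh u)(v'+\cosh u)},\qquad\omega(u)=\frac{\sinh^2u}{u^2+\pi^2}.
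$$

*Proof.* The function $S$ is holomorphic off $(-\infty,-1]$, and $S(\zeta)=o(|\zeta|)$ at infinity. Its boundary value from above at $-\cosh u$ is $-\sinh u/(u+i\pi)$, whose imaginary part is $\pi\sinh u/(u^2+\pi^2)$. For $v'>-1$, apply Cauchy's formula to $S(\zeta)/((\zeta-v)(\zeta-v'))$ and collapse the contour onto the cut. The case $v'=-1$ follows by monotone convergence. ∎

### 4.2 The Certificate

**Lemma 4.4.** Let $G$ be admissible, and let $a>0$ satisfy $0\le a\ell'(a)<\ell(a)$. Then $G=h+q$ for even continuous functions $h,q$ with the following properties.

1. $\int(1+|x|)|h|<\infty$. The transform $\hat h$ is positive on $(-1/a,1/a)$ and zero elsewhere, and $\hat h(0)=2(\ell(a)-a\ell'(a))$.
2. $c\sin^2(\pi x/a)(1+|x|)^{-4}\le q(x)\le C(1+|x|)^{-4}$, and $q(0)=2\ell'(a)$.

*Proof.* Rescale time so that $a=1$. For $t,v\ge-1$ put

$$
\Theta(t)=\int\frac{\lambda\,d\mu}{\cosh\lambda+t},\qquad
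\Lambda(v)=\int\lambda\,k(\cosh\lambda,v)\,d\mu=\int_0^\infty\frac{\Theta(\cosh u)}{v+\cosh u}\,\omega(u)\,du.
$$

The last equality uses Lemma 4.3. Fubini's theorem applies because $0<k\le k(1,-1)$ on the relevant range. By (1),

$$
d:=\Lambda(1)=2\ell'(1)\ge0,\qquad\Theta(-1)=2(\ell(1)-\ell'(1))>0.
$$

Apply Lemma 4.1 to $\lambda\,d\mu$, in the variable $y=\cosh\lambda-1$. It shows that $\Theta$ is positive before some $t_0\in(-1,\infty]$ and negative after it. Since $d\ge0$, we must have $t_0>1$. In particular, $\Theta>0$ on $[-1,1]$.

Write $\Lambda(v)-d=(1-v)J(v)$, where

$$
J(v)=\int_0^\infty\frac{\Theta(\cosh u)\,\omega(u)\,du}{(v+\cosh u)(1+\cosh u)}
$$

is continuous on $[-1,\infty)$. We claim that $J>0$. This is clear if $t_0=\infty$. Otherwise,

$$
\Theta(t)\Big(\frac1{v+t}-\frac1{v+t_0}\Big)>0\qquad(t>1,\ t\ne t_0),
$$

so $J(v)>d/(v+t_0)\ge0$.

For $x\neq0$ define

$$
q(x)=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty w\,\big(d-\Lambda(\cosh w)\big)\,e^{-|x|w}dw .
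$$

The weight $w(d-\Lambda(\cosh w))$ equals $w(\cosh w-1)J(\cosh w)$. It is positive, at most $Cw^3$, and at least $cw^3$ for $w\le1$. Since $\Lambda$ is bounded and tends to $0$ at infinity, $q(x)\to d$ as $x\to0$. This proves property 2, and also the integrability claim for $h=G-q$.

Now $N_\lambda(w)=\lambda w\,k(\cosh\lambda,\cosh w)$ for real $w$. For $0\le\phi\le2\pi$,

$$
\frac{N_\lambda(i\phi)}i=\lambda\phi\,k(\cosh\lambda,\cos\phi)+\mathbf 1_{\phi>\pi}\,\frac{2\pi\lambda\,S(\cos\phi)}{\cosh\lambda-\cos\phi},
$$

because $\sin\phi=-(2\pi-\phi)S(\cos\phi)$ when $\phi>\pi$. This expression is at most $C(\lambda+1/\lambda)$, so we may integrate Lemma 4.2 against $\mu$. Subtract $d\,(\sin\pi x/\pi x)^2$, whose transform is $d\phi/2\pi$ on $[-1,1]$ and zero elsewhere. We find that $\hat h$ vanishes outside $[-1,1]$, and that inside,

$$
\hat h(\xi)=\frac{\phi}{2\pi}(1-\cos\phi)\,J(\cos\phi)+\mathbf 1_{\phi>\pi}\,S(\cos\phi)\,\Theta(-\cos\phi).
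$$

Both terms are nonnegative. The first is positive for $0<|\xi|<1$, and $\hat h(0)=\Theta(-1)>0$. This proves property 1. ∎

### 4.3 The Three Regimes

**Lemma 4.5.** Let $h$ be even and continuous, with $\int(1+|x|)|h|<\infty$, $\hat h\ge0$ and $\hat h(0)>0$. For a schedule $\rho$ of mass $rT$, put $\eta=\rho-r\mathbf 1_{[0,T]}dt$. Then

$$
\sup_x\rho([x,x+1])\le C\big(r+\sqrt{L_h(\eta)}\big),\qquad L_h(\rho)\ge\tfrac12\hat h(0)r^2T+\tfrac12L_h(\eta)-Cr^2 .
$$

*Proof.* We have $2L_h(\eta)=\int\hat h|\hat\eta|^2$. Choose a Schwartz function $\Phi\ge\mathbf 1_{[-1,1]}$ whose transform is supported in a compact interval on which $\hat h>0$. Then

$$
\rho([x,x+1])\le(\Phi*\rho)(x)\le r\hat\Phi(0)+\int|\hat\Phi\hat\eta|,
$$

and Cauchy–Schwarz gives the first bound.

On $[0,T]$, the function $h*\mathbf 1_{[0,T]}$ differs from $\hat h(0)$ by at most $H(t)+H(T-t)$. Here $H(t)=\int_t^\infty|h|$ is decreasing and integrable. Expand $L_h(\rho)$, using the first bound and the fact that $\eta$ has mass zero:

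$$
L_h(\rho)\ge L_h(\eta)-Cr\big(r+\sqrt{L_h(\eta)}\big)+\tfrac12r^2\big(\hat h(0)T-C\big).
$$

The second bound follows from the AM–GM inequality. ∎

**Theorem 4.6.** Let $G$ be admissible.

1. If $\ell^*>0$, then $\ell$ has a unique minimizer $a^*\ge0$, with $\ell'<0$ on $(0,a^*)$ and $\ell'>0$ on $(a^*,\infty)$. We have $a^*>0$ if and only if $\kappa>0$. Moreover,
$$
\mathrm{OPT}=r^2\big(\ell^*T+O(1)\big),
$$
and Algorithm 1 has loss $\mathrm{OPT}+O(r^2)$.
2. If $\ell^*<0$, then $\mathrm{OPT}\le-cn^2$ for all large $T$. Every optimal schedule then puts mass $\Omega(n)$ in some interval of length one.
3. If $\ell^*=0$, then $\mathrm{OPT}\ge0$, and $\mathrm{OPT}/(r^2T)\to0$ as $T\to\infty$.

*Proof.* When $\ell^*\ge0$, the schedules of Section 3 give

$$
\limsup_{T\to\infty}\mathrm{OPT}/(r^2T)\le\ell^*. \tag{4}
$$

*Part 1.* By (2), $G(0)>0$ and $\ell(a)\to\infty$, so a minimizer exists. Let $a>0$ be any critical point of $\ell$. Lemmas 4.4 and 4.5 give

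$$
L(\rho)\ge L_h(\rho)\ge r^2(\ell(a)T-C)
$$

for every schedule. By (4), $\ell(a)=\ell^*$. So every critical point is a global minimizer. If there were two minimizers, $\ell$ would be constant between them, which contradicts analyticity. This gives uniqueness and the signs of $\ell'$.

If $\kappa>0$, then $a^*>0$ by (2), and the last display is the required lower bound.

If $\kappa\le0$, apply Lemma 4.1 with $y=\lambda^2$ to

$$
\hat G(\xi)=\int\frac{2\lambda\,d\mu}{\lambda^2+4\pi^2\xi^2}.
$$

Here $\hat G(0)=2\ell(0)>0$ and $\int2\lambda\,d\mu=-2\kappa\ge0$, so $\hat G>0$ everywhere. Lemma 4.5 with $h=G$ gives $\mathrm{OPT}\ge r^2(\ell(0)T-C)$. By (4), $a^*=0$. In both cases the upper bound is in Section 3.

*Part 2.* Fix $a>0$ with $\ell(a)<0$. By (3), a fixed large number of equal breaks has loss at most $-cn^2$. Every schedule satisfies $|L(\rho)|\le Cn\sup_x\rho([x,x+1])$, which gives the concentration claim.

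*Part 3.* For $\varepsilon>0$, the curve $G+\varepsilon e^{-\beta_2|t|}$ falls under Part 1. Under that curve every nonzero schedule has positive loss, since it may be viewed as a schedule on a very long horizon. Let $\varepsilon\to0$ and use (4). ∎

## 5 Analysis of Exact Optima

Throughout this section, $G$ is admissible, $\ell^*>0$, $\kappa>0$ and $T\ge a^*$. Let $\rho$ be an optimal divisible schedule. Rescale so that $a^*=r=1$, and take $h,q$ from Lemma 4.4. Comparing Lemma 4.5 with Theorem 4.6 gives

$$
L_h(\eta)\le C,\qquad L_q(\rho)\le C,\qquad\sup_x\rho([x,x+1])\le C. \tag{5}
$$

**Lemma 5.1.** There is $d_0\in(0,1/4]$, depending only on $G$, such that distinct points in the support of $\rho$ are at least $d_0$ apart. On the support, $G*\rho=\hat h(0)+O(1/T)$.

*Proof.* Take $x\ne y$ in the support. Let $\nu_x,\nu_y$ be the normalized restrictions of $\rho$ to small neighborhoods of these points. Both measures $\rho\pm\varepsilon(\nu_x-\nu_y)$ are feasible for small $\varepsilon$. As the neighborhoods shrink, the first- and second-order conditions give

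$$
(G*\rho)(x)=(G*\rho)(y),\qquad G(0)\ge G(x-y).
$$

Since $\kappa>0$, we have $G>G(0)$ on some interval $(0,d_0)$, which gives the separation. The common value of $G*\rho$ is $2L(\rho)/T=2\ell^*+O(1/T)$, and $\hat h(0)=2\ell^*$. ∎

**Lemma 5.2.** Let $f$ be a fixed real, even, continuous function with $\int(1+|x|)|f|<\infty$ and $|\hat f|^2\le C\hat h$. For any $d_0$-separated points $x_i\in[0,T+1]$,

$$
\sum_i\big|(f*\rho)(x_i)-\hat f(0)\big|^2\le C.
$$

*Proof.* Put $F=f*\eta$. Its transform is supported in $[-1,1]$, so $\int(F^2+F'^2)\le CL_h(\eta)\le C$. Summing the inequality $F(x_i)^2\le C\int_{x_i}^{x_i+d_0}(F^2+F'^2)$ gives $\sum_iF(x_i)^2\le C$. The remaining errors $(f*\mathbf 1_{[0,T]})(x_i)-\hat f(0)$ have bounded sum of squares, by the tail estimate in Lemma 4.5. ∎

**Theorem 5.3.** Let $G$ be admissible with $\ell^*>0$ and $\kappa>0$, and let $T\ge a^*$. Every optimal divisible schedule consists of finitely many breaks, at times $t_1<\dots<t_K$ and with sizes $w_i$, and

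$$
\sum_{i=1}^K\Big(\frac{w_i}{ra^*}-1\Big)^2+\sum_{i=1}^{K-1}\Big(\frac{t_{i+1}-t_i}{a^*}-1\Big)^2\le C,
$$

where $C$ depends only on $G$.

*Proof.* Finiteness follows from Lemma 5.1. Put $Q_i=(q*\rho)(t_i)\ge0$. By (5), $\sum_iw_iQ_i\le C$. Since $q=G-h$, Lemma 5.1 and Lemma 5.2 with $f=h$ also give $\sum_iQ_i^2\le C$. Here we used $K=O(T)$.

Choose a real even Schwartz function $\psi$ with $\psi(0)=1$ and with $\hat\psi$ supported in $[-1/4,1/4]$. Let $f(x)=\psi(x)\sin(\pi x)/(\pi x)$. Then $f(0)=\hat f(0)=1$, and $\hat f$ is supported in $[-3/4,3/4]$, so Lemma 5.2 applies.

For $|x|\ge d_0$ we have $|f(x)|\le C|\sin\pi x|(1+|x|)^{-3}$. For $s\in\{0,1\}$, the lower bound on $q$, Cauchy–Schwarz and (5) give

$$
\sum_{j:\,|t_i+s-t_j|\ge d_0}w_j|f(t_i+s-t_j)|\le C\sum_j\frac{w_j\sqrt{q(t_i-t_j)}}{1+|t_i-t_j|}\le C\sqrt{Q_i}. \tag{6}
$$

*Sizes.* Taking $s=0$ gives

$$
|w_i-1|\le|(f*\rho)(t_i)-1|+C\sqrt{Q_i}.
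$$

By Lemma 5.2 and $\sum Q_i^2\le C$, all but $O(1)$ indices have $w_i\ge1/2$. Together with $\sum w_iQ_i\le C$, this yields $\sum Q_i\le C$. The same inequality now gives $\sum(w_i-1)^2\le C$.

*Gaps.* If no break lies within $d_0$ of $t_i+1$, then (6) with $s=1$ gives

$$
1\le|(f*\rho)(t_i+1)-1|+C\sqrt{Q_i}.
$$

This can hold for only $O(1)$ indices. So, with $O(1)$ exceptions, the gap $g_i=t_{i+1}-t_i$ lies in $[d_0,5/4]$ and $w_{i+1}\ge1/2$. For these indices $Q_i\ge q(g_i)/2\ge c(g_i-1)^2$, so their total contribution is bounded.

Finally, by (5), a gap of length $g$ contains $g-O(1)$ unit-separated points at which $|f*\rho|\le1/2$. Lemma 5.2 forces $g\le C$, which handles the exceptions. ∎

## 6 Analysis for Indivisible Ads

We now optimize both the number and the times of indivisible ads. Assume $\ell^*>0$ and a constant value $B(i)=B>0$. With $b=B+G(0)/2$, the reward is $R=bn-L(\rho)$. Define

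$$
P_{\rm opt}=\limsup_{T\to\infty}\frac1T\sup R,
$$

where the supremum is over all numbers and times of ads in $[0,T]$.

By (3), showing $m$ ads every $a$ time units has long-run reward rate

$$
p(m,a)=\frac{bm}a-\frac{\ell(a)m^2}{a^2}.
$$

Let $P$ be its supremum over integers $m\ge1$ and reals $a>0$. By (2), $p(1,a)\sim B/a$ as $a\to\infty$, so $0<P\le P_{\rm opt}$. The supremum is attained, because $p\le b^2/(4\ell(a))$ and $p>0$ forces $m/a<b/\ell^*$.

Define the *ideal break size* as $m^*=ba^*/(2\ell^*)$.

### 6.1 Small and Integer Break Sizes

**Theorem 6.1.** Let $G$ be admissible with $\ell^*>0$, and let $B>0$ be constant.

- (a) If $m^*\le1$, then $P_{\rm opt}=p(1,a)$ for some $a>0$.
- (b) If $m^*\ge1$ and $m$ is a nearest integer to $m^*$, then
$$
p(m,a^*)\ge\Big(1-\big(m/m^*-1\big)^2\Big)P_{\rm opt}\ge\tfrac89P_{\rm opt}.
$$

In particular, $P=P_{\rm opt}$ when $m^*$ is an integer.

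*Proof.* (a) Maximize $p(1,a)$ over positive $a\ge a^*$. If $a^*=0$, then $p(1,a)\to-\infty$ as $a\to0$. If $a^*>0$, its derivative at $a^*$ is $2\ell^*(1-m^*)/a^{*3}\ge0$. In both cases the maximum $p>0$ occurs at a critical point $a$. There

$$
b=2\ell(a)/a-\ell'(a),\qquad p=\big(\ell(a)-a\ell'(a)\big)/a^2.
$$

Also $\ell'(a)\ge0$ by Theorem 4.6, so Lemma 4.4 applies. Since the ads are indivisible, the diagonal terms give $L_q(\rho)\ge nq(0)/2=n\ell'(a)$. By Lemma 4.5, for large $T$,

$$
R\le pT(2ar-a^2r^2)+Cr^2\le pT+O(1).
$$

(b) Theorem 4.6 gives $P_{\rm opt}\le\max_r(br-\ell^*r^2)=b^2/(4\ell^*)$. Direct substitution gives

$$
p(m,a^*)=\big(1-(m/m^*-1)^2\big)\,b^2/(4\ell^*),
$$

and $|m/m^*-1|\le1/3$. ∎

### 6.2 Large Break Sizes

When $m^*$ is not an integer, one might expect a mixture of break sizes to do better. We show that it does not, provided that fatigue is exponential and $m^*$ is large. Assume exponential fatigue from now on in this section.

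A *cell* is an interval $[0,A]$ with a finite nonnegative measure $\rho$ on it. Its *unfolding* $\tilde\rho$ is the sum of the images of $\rho$ under the maps $t\mapsto2jA\pm t$, for $j\in\mathbb Z$. Put

$$
L_f^A(\rho)=\frac12\int(f*\tilde\rho)\,d\rho,\qquad L^A=L^A_G,\qquad U_\rho=e^{-\beta|\cdot|}*\tilde\rho .
$$

The *surplus* of a cell with $n$ indivisible ads is $bn-L^A(\rho)-PA$.

**Lemma 6.2.** Suppose a cell has $n\ge1$ ads and $U_\rho$ has a local minimum at $x\in(0,A)$. Cutting at $x$ gives two nonempty cells whose total surplus is at least the original surplus.

*Proof.* The derivative of $U_\rho$ jumps down at every ad. So there is no ad at $x$, and $U_\rho'(x)=0$. For $f=e^{-\lambda|\cdot|}$ we have

$$
L^A_f(\rho)=\max_{u\in H^1[0,A]}\Big\{\int u\,d\rho-\frac1{4\lambda}\int_0^A(u'^2+\lambda^2u^2)\Big\}.
$$

Indeed, the functional is concave, and $u=f*\tilde\rho$ solves its Euler–Lagrange equation with the natural boundary conditions.

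Allowing $u$ to jump at $x$ can only increase the maximum. Hence cutting does not decrease any exposure term. For $\lambda=\beta$, the restrictions of $U_\rho$ are already the maximizers on the two parts, because $U_\rho'(x)=0$. So the fatigue term is unchanged, and the total loss does not increase.

The maximizer on an empty part would be zero. Since $U_\rho>0$, neither part is empty. ∎

**Theorem 6.3.** Let $G$ be admissible with exponential fatigue, $\ell^*>0$ and $\kappa>0$. There is $m_0$, depending only on $G$, such that $P_{\rm opt}=P$ for every constant $B>0$ with $m^*\ge m_0$. That is, equal and equally spaced breaks are exactly optimal in the long run.

*Proof.* It suffices to show that no cell has positive surplus. To see this, take a schedule on $[0,T]$ with $R\ge0$. Theorem 4.6 gives $n=O(T)$. Center the schedule in a cell of length $T+2\sqrt T$. The images add at most $Cn^2e^{-2\beta\sqrt T}=o(1)$ to the loss. Hence $R\le P(T+2\sqrt T)+o(1)$.

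Rescale so that $a^*=1$, and take $h,q$ from Lemma 4.4. Suppose that cells of positive surplus exist along a sequence $m^*\to\infty$. The constants below do not depend on $m^*$.

For a measure $\nu$ on $[0,A]$, put $\hat\nu_j=A^{-1}\int\cos(\pi jt/A)\,d\nu$. Poisson summation gives

$$
\frac{L^A(\nu)}A=\frac12\sum_j\hat G\Big(\frac j{2A}\Big)\hat\nu_j^2=\ell^*\hat\nu_0^2+E(\nu),\qquad
E(\nu)=\frac12\sum_{j\ne0}\hat h\Big(\frac j{2A}\Big)\hat\nu_j^2+\frac{L_q^A(\nu)}A\ge0. \tag{7}
$$

For each $m^*$, let $n$ be the least number of ads in a cell of positive surplus. Among cells with $n$ ads, choose one of maximum surplus, say $([0,A],\rho)$. It exists because, by (7), the surplus is at most $bn-\ell^*n^2/A-PA$, which confines $A$ to a compact subset of $(0,\infty)$.

Put $\nu=\rho/m^*$ and $U=U_\nu$. By Lemma 6.2 and the minimality of $n$, the function $U$ has no local minimum in $(0,A)$.

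We have $b=2\ell^*m^*$, and rounding $m^*$ gives $P\ge\ell^*(m^{*2}-1/4)$. Positive surplus therefore implies

$$
\ell^*(\hat\nu_0-1)^2+E(\nu)<\frac{\ell^*}{4m^{*2}}\to0. \tag{8}
$$

In particular, $L^A(\nu)/A\to\ell^*<\ell(0)$.

*Step 1: $A$ stays bounded away from $0$ and $\infty$.* Since $|\hat\nu_j|\le\hat\nu_0$ and $|\hat G(\xi)|\le C\xi^{-2}$, (7) gives $L^A(\nu)/A\ge(\ell(0)-CA^2)\hat\nu_0^2$. Hence $A\ge c$.

Because $\hat G$ is positive near zero, we also have $\hat G(\xi)\ge-C\xi^2/(\beta^2+4\pi^2\xi^2)^2$. By Parseval's identity,

$$
\frac{L^A(\nu)}A\ge\ell(0)\hat\nu_0^2-\frac CA\int_0^AU'^2,
$$

so $\int_0^AU'^2\ge cA$. Having no interior local minimum, $U$ is unimodal. Also $|U'|\le\beta U$. Therefore $\int_0^AU'^2\le2\beta\max U^2$.

Take $\Phi$ as in Lemma 4.5, with transform supported in $[-1/2,1/2]$. Then

$$
\max U\le C\max(\Phi*\tilde\nu)\le C\sum_{|j|\le A}|\hat\nu_j|\le C\big(1+\sqrt{AE(\nu)}\big).
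$$

Combining these bounds gives $cA\le C(1+AE(\nu))$. By (8), $A\le C$.

*Step 2: the limit is one break.* Pass to a subsequence along which $A\to A_\infty$ and $\nu\to\nu_\infty$ weakly. By (8), the limit has rate one and $E(\nu_\infty)=0$.

Since $q>0$ off the integers, $\tilde\nu_\infty$ is supported on a set $x^*+\mathbb Z$, and $2A_\infty$ is an integer. Since $\hat h>0$ on $(-1,1)$, its Fourier coefficients vanish for $0<|j|<2A_\infty$. Hence it has mass one at every point of $x^*+\mathbb Z$.

Now $U$ converges uniformly, and its limit has a strict local minimum midway between consecutive breaks. No such midpoint can lie in $(0,A_\infty)$. Each end of the cell is a center of symmetry of the unfolding, so it is a break or a midpoint. Up to reflection, there are two cases:

$$
(A_\infty,x^*)=(\tfrac12,0)\qquad\text{or}\qquad(A_\infty,x^*)=(1,\tfrac12).
$$

*Step 3: all ads of $\rho$ coincide.* The function $V=G*\tilde\nu$ converges locally uniformly to $\hat h(0)+\sum_jq(\cdot-x^*-j)$. On $[0,A_\infty]$ this limit is minimized only at $x^*$. Moving one ad from $x$ to $x^*$ changes the loss by $m^*(V(x^*)-V(x))+O(1)$. By the optimality of $\rho$, all ads lie within $o(1)$ of $x^*$.

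Let $\Gamma_A(x)=\sum_jG(x+2jA)$. For $0\le x\le2A$,

$$
\Gamma_A(x)=\int\frac{\cosh\lambda(A-x)}{\sinh\lambda A}\,d\mu .
$$

Thus $\Gamma_A'(x)$ is jointly continuous in $(A,x)$ on this range, with $\Gamma_A'(0+)=\kappa$ and $\Gamma'_A(A)=0$.

Suppose ads occupy two points $x<y$. The loss is a quadratic function of the mass transferred between them, with leading coefficient

$$
\Gamma_A(0)-\Gamma_A(y-x)+\tfrac12\Gamma_A(2x)+\tfrac12\Gamma_A(2y)-\Gamma_A(x+y)=-(\kappa+o(1))(y-x)<0.
$$

So one of the two complete transfers lowers the loss. Both keep the ads indivisible, which contradicts optimality.

*Step 4: the break is symmetrically placed.* All ads are now at one point $x$, with $x\to x^*$. The loss is $\frac12n^2(\Gamma_A(0)+\Gamma_A(2x))$.

If $x^*=0$, then $\Gamma_A'>0$ near zero forces $x=0$. The surplus is then $A(p(2n,2A)-P)\le0$.

If $x^*=1/2$, use the identity

$$
\Gamma_1(y)=\tfrac12\hat h(0)+\hat h(\tfrac12)\cos\pi y+\sum_jq(y+2j).
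$$

The last sum is nonnegative and vanishes at $y=1$, so $\Gamma_1''(1)\ge\pi^2\hat h(1/2)>0$. By continuity, $\Gamma_A$ is strictly convex on a fixed neighborhood of $1$ for all $A$ near $1$. This forces $2x=A$. The surplus is then $A(p(n,A)-P)\le0$.

Both cases contradict positive surplus. ∎

## 7 Implications

**More ads mean larger breaks.** In the break regime, $a^*$ depends only on the shape of $G$. For divisible volume, an increase in demand should enlarge the breaks and leave their frequency unchanged.

**A fixed number of indivisible ads.** Assume $\ell^*>0$, $\kappa>0$ and $T\ge a^*$. Round the sizes in Algorithm 1 up or down so that they sum to the integer $n$. The rounding errors are bounded and sum to zero. They change the loss by $O(r)$ in the linear term and $O(T)$ in the quadratic term. For any function $B$, the resulting reward is therefore within $O(r^2+T)$ of the best with $n$ ads. For comparison, the main term of the loss is $\ell^*r^2T$.

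**Two forgetting rates.** Let $G(t)=\gamma e^{-\beta|t|}-\theta e^{-\alpha|t|}$ with $\gamma,\theta>0$. The ratio $\coth(\alpha a/2)/\coth(\beta a/2)$ has supremum $\max(1,\beta/\alpha)$ over $a>0$. By (1) and (2), $\ell^*>0$ exactly when $\theta/\gamma<\min(1,\alpha/\beta)$. The break regime is therefore

$$
\frac\beta\alpha<\frac\theta\gamma<1,
$$

and the period solves $\gamma D(\beta a)=\theta D(\alpha a)$.

For illustration, measure time in minutes and take $\delta=0.9$, $\gamma=1$, $\theta=1/2$ and $\alpha=1$. Then $a^*\approx15.5$ minutes, and $\ell^*\approx7.64$ against $\ell(0)\approx8.99$ for even advertising.

**The sign condition is needed.** Admissibility excludes only the pattern fatigue, exposure, fatigue along the rate axis. Theorem 4.6 can fail for that pattern.

Take a two-rate curve in the break regime, with initial slope $\kappa_0$, and add $(2\kappa_0/\lambda)e^{-\lambda|t|}$ for a large $\lambda$. The new function $\ell$ still has a positive minimum, below $\ell(0)$, at some $a>0$. But now $G'(0+)=-\kappa_0$. Splitting each break of size $w$ into two halves at distance $\varepsilon$ changes the loss per period by $-w^2\kappa_0\varepsilon/4+o(\varepsilon)$. So neither even advertising nor equal, equally spaced breaks are optimal.

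## 8 Conclusion

When exposure and fatigue both fade along an admissible curve, two numbers, $\ell^*$ and $\kappa$, decide among even advertising, periodic breaks and a blitz for divisible volume. Regular breaks can thus be optimal without switching costs, competition or a nonlinear response.

### 8.1 Limitations/Extensions

**Intermediate break sizes.** The threshold $m_0$ is not explicit. For non-integer $m^*$ between $1$ and $m_0$, we prove only the guarantee of Theorem 6.1(b). The same holds for all non-integer $m^*>1$ when fatigue has several rates.

**Modeling assumptions.** Ads are instantaneous and interact in pairs. The moment condition allows power-law exposure curves $(1+t)^{-p}$ only for $p>2$. We have not fitted the model to data.

## References

[CK07] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20, 2007.

[CV10] E. Carneiro and J. D. Vaaler. Some extremal functions in Fourier analysis, II. *Trans. Amer. Math. Soc.* 362, 2010. arXiv:0809.4050.

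[DPKA26] K. G. Darmasubramanian, A. Pareek, A. Khan and A. Agarwal. Ads that stick: Near-optimal ad optimization through psychological behavior models. *ICLR*, 2026. arXiv:2509.20304.

[Edw24] R. Edwin. Distribution of points on the real line under a class of repulsive potentials. arXiv:2405.11428.

[Fei92] F. M. Feinberg. Pulsing policies for aggregate advertising models. *Marketing Science* 11, 1992.

[FH12] M. Freimer and D. Horsky. Periodic advertising pulsing in a competitive market. *Marketing Science* 31, 2012.

[GLL08] A. Giuliani, J. L. Lebowitz and E. H. Lieb. Periodic minimizers in 1D local mean field theory. *Comm. Math. Phys.* 286, 2009 (online 2008).

[GT70] P. M. Groves and R. F. Thompson. Habituation: A dual-process theory. *Psychological Review* 77, 1970.

[GV81] S. W. Graham and J. D. Vaaler. A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.* 265, 1981.

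[HH91] M. Hahn and J.-S. Hyun. Advertising cost interactions and the optimality of pulsing. *Management Science* 37, 1991.

[Mes92] H. I. Mesak. An aggregate advertising pulsing model with wearout effects. *Marketing Science* 11, 1992.

[Mül93] S. Müller. Singular perturbations as a selection criterion for periodic minimizing sequences. *Calc. Var. Partial Differential Equations* 1, 1993.

[NMS98] P. A. Naik, M. K. Mantrala and A. G. Sawyer. Planning media schedules in the presence of dynamic advertising quality. *Marketing Science* 17, 1998.

[Sas71] M. W. Sasieni. Optimal advertising expenditure. *Management Science* 18, 1971.

[SS18] A. Schied and E. Strehle. On the minimizers of energy forms with completely monotone kernel. arXiv:1706.04844, 2018 version.

[Via17] M. Viazovska. The sphere packing problem in dimension 8. *Annals of Mathematics* 185, 2017.

[VN79] W. J. Ventevogel and B. R. A. Nijboer. On the configuration of systems of interacting particles with minimum potential energy per particle. *Physica A* 98 and 99, 1979.
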